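\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\M}{\mathcal M}
\newcommand{\LL}{\mathscr L}
\newcommand{\EE}{\mathcal E}
\DeclareMathOperator{\vol}{vol}
\numberwithin{equation}{section}

\begin{document}
\title{A Markov chain analysis of Laplacian Eigenmaps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Wahl's non-asymptotic bounds for the eigenvalues and eigenspaces of the Gaussian graph Laplacian of a uniform sample from a closed manifold. A Markov chain that alternates between the sample and the manifold defines a Laplacian on each of them, and the two share their eigenvalues. The kernel of the first is pointwise close to the Gaussian kernel, and the kernel of the second is pointwise close to the heat kernel. The bounds then follow from the scalar Bernstein inequality, the min-max principle and elementary linear algebra. No operator concentration inequality or perturbation theorem is needed. Since the comparisons are multiplicative, the argument also gives a smaller stochastic error.
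\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

\subsection{Motivation}

Laplacian Eigenmaps \cite{BN} assign coordinates to data points by means of the first eigenvectors of a graph Laplacian. For data drawn from a manifold, the method is justified by showing that this matrix has nearly the same eigenvalues and eigenspaces as the Laplace-Beltrami operator.

One line of work proves this by transporting test functions between the graph and the manifold \cite{BIK,GGHS,CG}. Among these approaches, Cheng and Wu \cite{CW} interpolate with the heat kernel and treat a fixed number of eigenvalues. Sharper rates were derived from multiscale Poincar\'e inequalities by Garc\'ia Trillos, Li and Venkatraman \cite{GLV}, and by Divol \cite{Div} for compactly supported kernels on metric measure spaces. A second line, started by Wahl \cite{Wahl}, uses the perturbation theory of empirical covariance operators; see \cite{SW,BP} for expansions of higher order. The main results of \cite{Wahl}, Corollaries 1 and 2 there, have constants that do not depend on the index of the eigenvalue, and the eigenvalue bound requires no spectral gap.

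The purpose of this paper is to prove these two results, in a stronger form, by an elementary comparison of Dirichlet forms.

\subsection{Graph Laplacians and the heat kernel}

Let $\M\subseteq\R^p$ be a closed submanifold of dimension $d\geq1$ and volume $1$, not necessarily connected. Its intrinsic distance $d_\M$ is infinite between different components and satisfies $d_\M(x,y)\geq\|x-y\|_2$. All integrals over $\M$ refer to the volume measure.

Fix $X_1,\dots,X_n\in\M$ and $t\in(0,1]$. A symmetric kernel $\kappa\geq0$ defines the graph Laplacian $\LL_\kappa\in\R^{n\times n}$ through $(\LL_\kappa u)_i=\frac1{nt}\sum_l\kappa(X_i,X_l)(u_i-u_l)$. Thus
\begin{equation}\label{eq:form}
\langle u,\LL_\kappa u\rangle=\frac1{2nt}\sum_{i,l=1}^n\kappa(X_i,X_l)(u_i-u_l)^2 .
\end{equation}
The Gaussian kernel and its intrinsic version are
\[
w_t(x,y)=\frac{e^{-\|x-y\|_2^2/(4t)}}{(4\pi t)^{d/2}},\qquad
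g_t(x,y)=\frac{e^{-d_\M(x,y)^2/(4t)}}{(4\pi t)^{d/2}} .
\]
We study $\LL=\LL_{w_t}$. Its eigenvalues are $\lambda_1(\LL)\leq\dots\leq\lambda_n(\LL)$, with orthonormal eigenvectors $u_1(\LL),\dots,u_n(\LL)$.

Let $H=-\Delta$ be the Laplace-Beltrami operator, with eigenvalues $0=\mu_1\leq\mu_2\leq\cdots$ and orthonormal eigenbasis $\phi_1,\phi_2,\dots$ of $L^2(\M)$. The heat kernel $k_s$ is the integral kernel of $e^{-sH}$. It is continuous, symmetric and non-negative, and (see \cite{Gri})
\begin{equation}\label{eq:semigroup}
\int k_s(x,y)\,dy=1,\qquad \int k_s(x,z)k_{s'}(z,y)\,dz=k_{s+s'}(x,y).
\end{equation}
The bounded operator $H_t=(I-e^{-tH})/t$ has eigenfunctions $\phi_j$ and eigenvalues $\nu_j=(1-e^{-t\mu_j})/t$, which satisfy
\begin{equation}\label{eq:nu}
\mu_j-\mu_j^2t/2\leq\nu_j\leq\min(\mu_j,1/t).
\end{equation}

\subsection{Main result}

We work under the hypotheses of \cite{Wahl} and keep their labels.

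\begin{assumption}\label{ass}
The points $X_1,\dots,X_n$ are independent and uniform on $\M$. There are $c_3,c_4\in(0,1)$, $c_5\in(0,1/4]$ and $C_3,C_4,C_5>0$ such that, for all $x,y\in\M$ and $s\in(0,1]$:
\begin{description}
\item[(C3)] $d_\M(x,y)^2-\|x-y\|_2^2\leq C_3d_\M(x,y)^4$ if $d_\M(x,y)<c_3$, and $\|x-y\|_2^2\geq c_3r^2$ if $d_\M(x,y)>r$ and $0<r<c_3$;
\item[(C4)] $|k_s(x,y)/g_s(x,y)-1|\leq C_4(d_\M(x,y)^2+s)$ if $d_\M(x,y)<c_4$;
\item[(C5)] $k_s(x,y)\leq C_5s^{-d/2}\exp(-c_5d_\M(x,y)^2/s)$.
\end{description}
\end{assumption}

Conditions (C3) and (C4) are written in the form in which \cite{Wahl} applies them. The remaining hypothesis made there, (C1), is (C5) on the diagonal. Throughout, $c,C>0$ denote constants that depend only on $d$ and the constants in Assumption~\ref{ass}. Their values may differ between occurrences. Put
\[
\varepsilon=\sqrt{\frac{\log n}{nt^{d/2}}},\qquad \eta=t\log^2(e/t),\qquad \theta=\varepsilon+\eta ,
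\]
and note that $t\leq\eta\leq2$. With $S_nf=n^{-1/2}(f(X_1),\dots,f(X_n))^\top$, define the $n\times j$ matrices
\[
V_j=(S_n\phi_1,\dots,S_n\phi_j),\qquad U_j=(u_1(\LL),\dots,u_j(\LL)).
\]
We write $O(j)$ for the orthogonal group and $\|\cdot\|_2$ for the Hilbert-Schmidt norm of a matrix.

\begin{thm}\label{thm}
Under Assumption~\ref{ass} there are $c,C>0$ with the following property. If $n\geq2$, $t\in(0,1]$ and $\varepsilon^2\leq c$, then both statements below hold on an event of probability at least $1-1/n$.
\begin{itemize}
\item[(a)] For all $1\leq j\leq n$,
\[
|\lambda_j(\LL)-\nu_j|\leq C(\theta\nu_j+t).
\]
\item[(b)] For all $1\leq j\leq n$ with $\mu_j<\mu_{j+1}\leq1/t$,
\[
\inf_{O\in O(j)}\|V_j-U_jO\|_2\leq C\sqrt j\,\frac{\mu_{j+1}}{\mu_{j+1}-\mu_j}\,\theta .
\]
\end{itemize}
\end{thm}

\begin{corollary}[Corollaries 1 and 2 of \cite{Wahl}]\label{cor}
On the same event, and for the indices $j$ in (a) and (b) respectively,
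\begin{align*}
|\lambda_j(\LL)-\mu_j|&\leq C\Big(\sqrt{\frac{\log n}{nt^{d/2+2}}}+\mu_j\eta+(\mu_j^2\vee1)t\Big),\\
\inf_{O\in O(j)}\|V_j-U_jO\|_2&\leq\frac{C\sqrt j}{\mu_{j+1}-\mu_j}\Big(\sqrt{\frac{\log n}{nt^{d/2+2}}}+\mu_{j+1}\eta\Big).
\end{align*}
\end{corollary}

\begin{proof}
The square root equals $\varepsilon/t$. Use \eqref{eq:nu} in (a) and $\mu_{j+1}\leq1/t$ in (b).
\end{proof}

The eigenspace bound in \cite{Wahl} has a further summand $C\sqrt j\mu_jt$, which turns out to be unnecessary. For fixed $j$, Theorem~\ref{thm} also reduces the stochastic error from $\varepsilon/t$ to $\varepsilon$. Up to the logarithm, this is the order $n^{-1/2}t^{-d/4}$ conjectured in \cite[Section 1.4]{Wahl}. Rates of this order are known in related settings under gap conditions \cite{CW,GLV,Div}, and our point is the simplicity of the proof.

\subsection{Previous and new proof map}

The proof in \cite{Wahl} passes through
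\[
H_t\ \longrightarrow\ \frac{I-\hat\Sigma_t}{t}\ \longrightarrow\ \frac{I_n-K_t}{t}\ \longrightarrow\ \LL_{k_t}\ \longrightarrow\ \LL ,
\]
where $K_t=(k_t(X_i,X_l)/n)_{i,l}$ and $\hat\Sigma_t$ is an empirical covariance operator on a reproducing kernel Hilbert space. The first arrow uses a Bernstein inequality for operators in infinite dimensions. The second is the kernel trick, namely that $T^*T$ and $TT^*$ have the same non-zero eigenvalues. The third needs another concentration bound, for the degrees. Eigenspaces are carried along by three Davis-Kahan inequalities, one of them relative, so the gaps of the intermediate matrices must be controlled as well.

We keep the kernel trick, with $T=S_ne^{-tH/2}$, but take the adjoint with respect to the \emph{kernel density estimate} of the sample. This makes both $TT^*$ and $T^*T$ Markov operators, and the map becomes
\[
H_t\ \overset{(1)}{\longrightarrow}\ \frac{I-T^*T}{t}\ \overset{(2)}{\longrightarrow}\ \frac{I_n-TT^*}{t}\ \overset{(3)}{\longrightarrow}\ \LL .
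\]
Step (2) is exact. All four operators are now given by Dirichlet forms, and a Dirichlet form is monotone in its kernel. Steps (1) and (3) therefore reduce to pointwise inequalities between kernels. A single such inequality (Lemma~\ref{lem:stoch}) contains all the probability in the proof.

Several ingredients are borrowed. The kernel estimate behind step (3) is Corollary 3 of \cite{Wahl} (see also Lemma 2.2 of \cite{CW}), and its use in \eqref{eq:form} follows Theorem 4 of \cite{Wahl}. We include a proof. The operators $TT^*$ and $T^*T$ are the marginal chains of a two-component Gibbs sampler \cite{LWK}, and Coifman and Hirn \cite{CH} construct bi-stochastic kernels in a closely related way. The map $T^*$ is a normalized version of the heat interpolation in \cite{CW}. Comparing Markov chains through their Dirichlet forms is classical \cite{DS}. For eigenspaces we test a residual against the energy norm, as is done in \cite{GLV,Div}. What we add is the choice of these two chains as intermediaries, together with Lemma~\ref{lem:stoch}.

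\paragraph{Further notation.}
The operator norm of a matrix is $\|\cdot\|_\infty$. For functions, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\M)$. A scalar added to an operator stands for that multiple of the identity. The continuous analogue of \eqref{eq:form} is
\[
\EE_\kappa(f)=\frac1{2t}\iint\kappa(x,y)(f(x)-f(y))^2\,dx\,dy .
\]
Expanding the square gives
\begin{equation}\label{eq:heatform}
\EE_{k_s}(f)=\sum_{j\geq1}\frac{1-e^{-s\mu_j}}{t}\langle f,\phi_j\rangle^2,
\quad\text{so that}\quad \EE_{k_t}(f)=\langle f,H_tf\rangle .
\end{equation}

\section{A Markov chain between the sample and the manifold}

From a sample point $X_i$, jump to $x\in\M$ with density $k_{t/2}(X_i,x)$. From $x$, jump to $X_l$ with probability proportional to $k_{t/2}(x,X_l)$. Two steps of this chain are described by the functions
\begin{gather*}
\rho(x)=\frac1n\sum_{i=1}^nk_{t/2}(x,X_i),\qquad
\hat k(x,y)=\frac1n\sum_{i=1}^nk_{t/2}(x,X_i)k_{t/2}(X_i,y),\\
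\tilde k(x,y)=\int\frac{k_{t/2}(x,z)k_{t/2}(z,y)}{\rho(z)}\,dz .
\end{gather*}
For the last definition and the rest of this section we assume $\rho>0$ on $\M$, which will follow from \eqref{eq:rho}. By \eqref{eq:semigroup},
\begin{equation}\label{eq:rows}
\int\hat k(x,y)\,dy=\rho(x),\qquad \frac1n\sum_{l=1}^n\tilde k(x,X_l)=1 .
\end{equation}
Let $T=S_ne^{-tH/2}:L^2(\M)\to\R^n$, and let $T^*$ be its adjoint for the inner product $\langle f,g\rangle_\rho=\int fg\rho$. Explicitly,
\[
(Tf)_i=\frac1{\sqrt n}\int k_{t/2}(X_i,x)f(x)\,dx,\qquad
T^*u(x)=\frac1{\sqrt n\,\rho(x)}\sum_{i=1}^nk_{t/2}(x,X_i)u_i .
\]
Set $A=(I_n-TT^*)/t$ and $B=(I-T^*T)/t$. Then $AT=TB$.

\begin{lemma}\label{lem:exact}
We have $A=\LL_{\tilde k}$ and $\langle f,Bf\rangle_\rho=\EE_{\hat k}(f)$. In particular, $A$ and $B$ are positive semi-definite. For $1\leq j\leq n$,
\[
\lambda_j(A)=\min_{\substack{F\subseteq L^2(\M)\\ \dim F=j}}\ \max_{f\in F\setminus\{0\}}\frac{\langle f,Bf\rangle_\rho}{\|f\|_\rho^2}.
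\]
\end{lemma}

\begin{proof}
The matrix $TT^*$ has entries $\tilde k(X_i,X_l)/n$, and its rows sum to $1$ by \eqref{eq:rows}. Hence $A=\LL_{\tilde k}$. Again by \eqref{eq:rows},
\[
t\,\EE_{\hat k}(f)=\int f^2\rho-\iint\hat k(x,y)f(x)f(y)\,dx\,dy=\|f\|_\rho^2-\|Tf\|_2^2=t\langle f,Bf\rangle_\rho .
\]
The $n$ largest eigenvalues of $T^*T$, counted with multiplicity, are the eigenvalues of $TT^*$. The last claim is therefore the min-max principle for the finite-rank operator $T^*T$.
\end{proof}

\section{Comparison of kernels and Dirichlet forms}

\subsection{The approximation error}

\begin{lemma}\label{lem:approx}
For all $t\in(0,1]$ we have, pointwise on $\M\times\M$,
\[
|w_t-k_t|\leq C\eta\min(w_t,k_t)+Ct^2 .
\]
Moreover, $w_s\leq C(k_s+s^2)$ for all $s>0$.
\end{lemma}

\begin{proof}
Define $r>0$ by $r^2=(2+d/2)\max(4/c_3,1/c_5)\,t\log(e/t)$. Both kernels are at most $Ct^{-d/2}$, so the first claim is trivial when $t$ is bounded below by a constant. We may thus assume that $r<\min(c_3,c_4)$ and $C_4(r^2+t)\leq1/2$. Where $d_\M>r$, both kernels are at most $Ct^2$ by (C3) and (C5). Where $d_\M\leq r$, (C3) and (C4) give
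\[
\Big|\log\frac{w_t}{k_t}\Big|\leq\Big|\log\frac{w_t}{g_t}\Big|+\Big|\log\frac{k_t}{g_t}\Big|\leq\frac{C_3r^4}{4t}+2C_4(r^2+t)\leq C\eta .
\]
Since $\eta\leq2$, the first claim follows. It implies the second for $s\leq1$, and for $s>1$ we have $w_s\leq1\leq s^2$.
\end{proof}

\subsection{The stochastic error}

Each value of $\hat k$ is an average of i.i.d.\ real random variables whose mean is the corresponding value of $k_t$. We control such averages at most pairs of points, and the heat semigroup then extends the bound to all pairs.

\begin{lemma}\label{lem:stoch}
Let $n\geq2$, $\varepsilon^2\leq1/2$ and $a=\frac12+\frac1{8c_5}\geq1$. With probability at least $1-1/n$,
\begin{equation}\label{eq:stoch}
|\hat k-k_t|\leq C\varepsilon\,(k_{at}+t^2)\qquad\text{on all of }\M\times\M .
\end{equation}
\end{lemma}

\begin{proof}
Put $b=1/(8c_5)$, $h=k_{bt}+t^2$ and
\[
Y_i(x,y)=k_{t/4}(x,X_i)k_{t/4}(X_i,y),\qquad D=\frac1n\sum_{i=1}^nY_i-k_{t/2}.
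\]
By (C5), the inequality $d_\M(x,z)^2+d_\M(z,y)^2\geq\|x-y\|_2^2/2$ and Lemma~\ref{lem:approx},
\[
0\leq Y_i\leq Ct^{-d/2}w_{bt}\leq Ct^{-d/2}h,\qquad \E Y_i=k_{t/2}\leq Cw_{bt}\leq Ch .
\]
Bernstein's inequality \eqref{eq:bernstein} with $z=10\log n$ now shows that, for a suitable $C$, each fixed pair $(x,y)$ belongs to the random set
\[
\Omega=\{(x,y):|D(x,y)|>C\varepsilon h(x,y)\}
\]
with probability at most $2n^{-10}$. By Fubini's theorem and Markov's inequality, $\vol(\Omega)\leq2n^{-9}$ with probability at least $1-1/n$. Suppose that this is the case. By \eqref{eq:semigroup}, for all $x$ and $y$,
\[
\hat k(x,y)-k_t(x,y)=\iint k_{t/4}(x,x')D(x',y')k_{t/4}(y',y)\,dx'\,dy' .
\]
The complement of $\Omega$ contributes at most $C\varepsilon(k_{at}(x,y)+t^2)$ in absolute value, again by \eqref{eq:semigroup}. The integrand is bounded by $Ct^{-2d}$, so $\Omega$ contributes at most $Ct^{-2d}n^{-9}$. Finally, $\varepsilon^2\leq1/2$ implies $t^{-d/2}\leq n$, and hence $t^2\geq n^{-4}$. As $\varepsilon\geq1/n$, we get $t^{-2d}n^{-9}\leq n^{-5}\leq\varepsilon t^2$.
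\end{proof}

\emph{From now on we assume \eqref{eq:stoch}, and the argument is deterministic.} We take the constant $c\leq1/2$ in Theorem~\ref{thm} so small that $C\varepsilon\leq1/2$ in the two places below where this is required. Integrating \eqref{eq:stoch} and using \eqref{eq:rows} gives
\begin{equation}\label{eq:rho}
|\rho(x)-1|\leq\int|\hat k(x,y)-k_t(x,y)|\,dy\leq C\varepsilon\leq\frac12\qquad\text{for all }x\in\M .
\end{equation}

\subsection{Dirichlet forms}

For $q,q'\geq0$ write $q\approx q'$ if $q\leq(1+C\theta)q'$ and $q'\leq(1+C\theta)q$. Since $\theta\leq3$, this relation is transitive and passes to quotients, at the cost of a larger $C$.

\begin{lemma}\label{lem:forms}
Uniformly in $\alpha\geq t/\theta$, $u\in\R^n$ and $f\in L^2(\M)$,
\begin{align}
\langle u,(\LL+\alpha)u\rangle&\approx\langle u,(A+\alpha)u\rangle,\label{eq:F1}\\
\langle f,(B+\alpha)f\rangle_\rho&\approx\langle f,(H_t+\alpha)f\rangle,\label{eq:F2}\\
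\|f\|_\rho^2&\approx\|f\|^2.\label{eq:F3}
\end{align}
\end{lemma}

\begin{proof}
By \eqref{eq:rho} we have $\rho\approx1$. This gives \eqref{eq:F3}, and also $\tilde k\approx k_t$ pointwise. Lemma~\ref{lem:approx} then yields $w_t\leq(1+C\theta)\tilde k+Ct^2$, and \eqref{eq:form} turns this into
\[
\langle u,\LL u\rangle\leq(1+C\theta)\langle u,Au\rangle+Ct\|u\|_2^2 .
\]
The same holds with $(w_t,\LL)$ and $(\tilde k,A)$ interchanged. As $t\leq\theta\alpha$, we obtain \eqref{eq:F1}.

Next, $1-e^{-as}\leq a(1-e^{-s})$ for $s\geq0$, so $\EE_{k_{at}}\leq a\,\EE_{k_t}$ by \eqref{eq:heatform}. Hence \eqref{eq:stoch} gives
\[
|\EE_{\hat k}(f)-\EE_{k_t}(f)|\leq C\varepsilon\big(a\,\EE_{k_t}(f)+t\|f\|^2\big).
\]
By Lemma~\ref{lem:exact}, \eqref{eq:rho} and $t\leq3\alpha$, the two sides of \eqref{eq:F2} therefore differ by at most $C\varepsilon\leq1/2$ times the right-hand side.
\end{proof}

\section{Proof of Theorem \ref{thm}}

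\subsection{Eigenvalues}

Take $\alpha=t/\theta$. By the min-max principle and Lemmas~\ref{lem:exact} and~\ref{lem:forms},
\[
\lambda_j(\LL)+\alpha\approx\lambda_j(A)+\alpha
=\min_{\dim F=j}\ \max_{f\in F\setminus\{0\}}\frac{\langle f,(B+\alpha)f\rangle_\rho}{\|f\|_\rho^2}\approx\nu_j+\alpha .
\]
Thus $|\lambda_j(\LL)-\nu_j|\leq C\theta(\nu_j+\alpha)=C(\theta\nu_j+t)$, which is (a).\qed

\subsection{Eigenspaces}

Fix $j$ as in (b). Write $U=U_j$, $V=V_j$ and $Q=I_n-UU^\top$, and put
\[
\alpha=\mu_{j+1}\vee1\geq t/\theta,\qquad \gamma=\mu_{j+1}-\mu_j\leq\alpha,\qquad \delta=\theta\alpha/\gamma\geq\theta .
\]
Since $\mu_{j+1}$ is a positive eigenvalue of $H$, we have $\alpha\leq C\mu_{j+1}$ (Lemma~\ref{lem:gap}). It thus suffices to find $O\in O(j)$ with $\|V-UO\|_2\leq C\sqrt j\,\delta$.

\paragraph{The columns of $V$ are almost orthonormal.}
By \eqref{eq:rho} and the inequality $2|f(x)f(y)|\leq f(x)^2+f(y)^2$,
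\[
\big|\|Tf\|_2^2-\langle f,e^{-tH}f\rangle\big|=\Big|\iint(\hat k-k_t)(x,y)f(x)f(y)\,dx\,dy\Big|\leq C\varepsilon\|f\|^2 .
\]
Given $z\in\R^j$, take $f=\sum_{l\leq j}z_le^{t\mu_l/2}\phi_l$. Then $Tf=Vz$, $\langle f,e^{-tH}f\rangle=\|z\|_2^2$ and $\|f\|^2\leq e\|z\|_2^2$. Therefore
\begin{equation}\label{eq:gram}
\|V^\top V-I_j\|_\infty\leq C\varepsilon,\qquad \|V\|_\infty\leq C .
\end{equation}

\paragraph{The columns of $V$ are close to the range of $U$.}
We claim that
\begin{equation}\label{eq:tail}
\|QS_n\phi_l\|_2\leq C\delta\qquad\text{for all }l\leq j .
\end{equation}
We may assume $j<n$, since otherwise $Q=0$. By \eqref{eq:gram} we may also assume that $\delta$ is below a small constant. Now $\nu_{j+1}-\nu_j=\int_{\mu_j}^{\mu_{j+1}}e^{-ts}\,ds\geq\gamma/e$, so (a) gives
\[
\lambda_{j+1}(\LL)\geq\nu_{j+1}-C\delta\gamma\geq\nu_j+\gamma/3 .
\]
Let $v=T\phi_l=e^{-t\mu_l/2}S_n\phi_l$ and $u=Qv$. As $Q$ projects onto the span of $u_{j+1}(\LL),\dots,u_n(\LL)$,
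\begin{equation}\label{eq:lower}
\xi:=\langle u,(\LL-\nu_l)v\rangle=\langle u,(\LL-\nu_l)u\rangle\geq\frac\gamma3\|u\|_2^2 .
\end{equation}

To bound $\xi$ from above, we use the norms $\|u\|_A^2=\langle u,(A+\alpha)u\rangle$ and $\|f\|_B^2=\langle f,(B+\alpha)f\rangle_\rho$. Put $f=T^*u$. From $AT=TB$ and $A,B\geq0$ we get
\begin{align*}
\|f\|_B^2&=\langle u,(A+\alpha)(I_n-tA)u\rangle\leq\|u\|_A^2,\\
\|v\|_A^2&=\langle\phi_l,(B+\alpha)(I-tB)\phi_l\rangle_\rho\leq\|\phi_l\|_B^2\leq C\alpha,
\end{align*}
where the last step uses \eqref{eq:F2} and $\nu_l\leq\alpha$. If two inner products satisfy $q(x,x)\approx q'(x,x)$ for all $x$, then polarization shows that $|q(x,y)-q'(x,y)|\leq C\theta\sqrt{q(x,x)q(y,y)}$. We apply this to \eqref{eq:F1}, \eqref{eq:F2} and \eqref{eq:F3} in turn. Writing $\doteq$ for equality up to an error of at most $C\theta\|u\|_A\|\phi_l\|_B$, we find
\begin{alignat*}{2}
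\langle u,(\LL+\alpha)v\rangle
&\doteq\langle u,(A+\alpha)v\rangle&&=\langle f,(B+\alpha)\phi_l\rangle_\rho\\
&\doteq\langle f,(H_t+\alpha)\phi_l\rangle&&=(\nu_l+\alpha)\langle f,\phi_l\rangle\\
&\doteq(\nu_l+\alpha)\langle f,\phi_l\rangle_\rho&&=(\nu_l+\alpha)\langle u,v\rangle .
\end{alignat*}
In the third line we also used $(\nu_l+\alpha)\|f\|_\rho\|\phi_l\|_\rho\leq2\|f\|_B\|\phi_l\|_B$. Hence $\xi^2\leq C\theta^2\alpha\|u\|_A^2$. On the other hand, \eqref{eq:F1} and \eqref{eq:lower} give
\[
\|u\|_A^2\leq C\big(\xi+2\alpha\|u\|_2^2\big)\leq C\alpha\xi/\gamma .
\]
Together these yield $\xi\leq C\theta^2\alpha^2/\gamma$, and so $\|u\|_2^2\leq3\xi/\gamma\leq C\delta^2$. Since $t\mu_l\leq1$, this proves \eqref{eq:tail}.

\paragraph{Choice of the orthogonal matrix.}
Take a polar decomposition $U^\top V=OP$, with $O\in O(j)$ and $P$ positive semi-definite. Then
\[
V-UO=QV+UO(P-I_j),\qquad P^2=V^\top V-V^\top QV .
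\]
Since $|s-1|\leq|s^2-1|$ for $s\geq0$, we have $\|P-I_j\|_2\leq\|P^2-I_j\|_2$. By \eqref{eq:gram} and \eqref{eq:tail},
\[
\|V-UO\|_2\leq(1+\|V\|_\infty)\|QV\|_2+\sqrt j\,\|V^\top V-I_j\|_\infty\leq C\sqrt j\,\delta .
\]
This proves (b).\qed

\appendix
\section{Appendix}

\subsection{Bernstein's inequality}

Let $Y_1,\dots,Y_n$ be i.i.d.\ with values in $[0,R]$ and mean $m$. Their variance is at most $Rm$, so Bernstein's inequality \cite[Theorem 2.10]{BLM} gives, for all $z>0$,
\begin{equation}\label{eq:bernstein}
\PP\Big(\Big|\frac1n\sum_{i=1}^nY_i-m\Big|>\sqrt{\frac{2Rmz}{n}}+\frac{Rz}{n}\Big)\leq2e^{-z}.
\end{equation}

\subsection{An eigenvalue estimate}

The proof of (b) used $\mu_{j+1}\vee1\leq C\mu_{j+1}$. This is obvious if $C$ may depend on $\M$. The following standard chaining argument serves only to show that $C$ depends on $\M$ through $d$ and the constants in Assumption~\ref{ass} alone. It takes the place of inequality (2.4) in \cite{Wahl}.

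\begin{lemma}\label{lem:gap}
Every positive eigenvalue $\mu$ of $H$ satisfies $\mu\geq c$.
\end{lemma}

\begin{proof}
Fix $r\in(0,c_4/3)$ with $10C_4r^2\leq1/2$. By (C4),
\[
k_{r^2}(x,y)\geq\beta:=\tfrac12(4\pi r^2)^{-d/2}e^{-9/4}\qquad\text{if }d_\M(x,y)\leq3r .
\]
Fix $s\in(0,1]$ with $C_5s^{-d/2}e^{-c_5r^2/s}\leq1/2$. By (C5), at least half of the mass of $k_s(x,\cdot)$ lies in the open geodesic ball of radius $r$ about $x$, and so this ball has volume at least $\omega:=s^{d/2}/(2C_5)$. A minimizing geodesic of length $\ell$ contains the centres of at least $\ell/(2r)$ disjoint balls of this kind. Hence $\ell\leq Nr$, where $N=\lceil2/\omega\rceil$.

Any two points in one component are therefore joined by a sequence $x=x_0,\dots,x_N=y$ with steps of length at most $r$. Write $k_{Nr^2}$ as an $N$-fold composition of $k_{r^2}$, and restrict the integrals to the balls about $x_1,\dots,x_{N-1}$. This gives $k_{Nr^2}(x,y)\geq\beta^N\omega^{N-1}$.

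Let $\phi$ be an eigenfunction for $\mu$, scaled so that $\max|\phi|=\phi(x)=1$ for some $x$. The component of $x$ has volume at least $\omega$, and $\phi$ has integral zero over it because $\mu>0$. Consequently,
\[
Nr^2\mu\geq1-e^{-Nr^2\mu}=\int k_{Nr^2}(x,y)(1-\phi(y))\,dy\geq(\beta\omega)^N.\qedhere
\]
\end{proof}

\end{document}
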